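# RoundLock: Storage Lower Bounds for Recovering from Poisoning in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

After the malicious clients of a federated learning system are detected, the server can use stored updates to repair the global model without retraining it. FedRecover stores $ndT$ numbers for this purpose, with $n$ clients, $d$ parameters and $T$ rounds. Later methods select or compress these updates. We ask how much of the history is necessary.

We study FedAvg with exact gradients and learning rate $1/L$ on high-dimensional, $L$-smooth, strongly convex losses with condition number $\kappa$. Recovery only has to shrink a known bound on the attack's damage by a factor $\gamma<1$. Suppose a constant fraction of the clients is malicious, $\kappa$ is at least a large multiple of $T$, and $n\le (T/\gamma^2)^{0.9}$. We prove that saving a $\gamma^2+\varepsilon$ fraction of the clients' gradient computations requires $\Omega(ndT\log(T/\gamma))$ stored bits in the worst case. On our hard instances, this much storage allows recovery with $2T$ gradients in total.

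We also prove a bound that needs no relation between $n$ and $T$. Let $H=\min\{T,\kappa\}$ be large. Tolerating $m$ malicious clients while contacting $C\ll n$ benign ones requires $\Omega(\min\{n,mn/C\}\,dH\log(H/\gamma))$ bits. A method based on group sums matches this when $\gamma$ is fixed, $m\le H^{O(1)}$, and $C$ is at least a large multiple of $H^2$. Our lower bounds allow arbitrary randomized encodings and up to $2^d$ adaptive gradient queries.

## I. Introduction

In federated learning (FL), a server trains a global model by repeatedly averaging updates from clients [2]. Malicious clients can poison the model, and they are often identified only afterwards. The server can then retrain with the remaining clients, but those clients must repeat all of their work.

Cao, Jia, Zhang and Gong [1] proposed FedRecover to avoid most of this work. Their server records every update during training and later uses the record to estimate what the remaining clients would send. They report savings of about 88% for the clients. The price is storage, which they estimate at roughly 100 TB for a small network and one million clients. Several methods keep less, by skipping rounds [4], selecting rounds and clients [5], or compressing updates [6].

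It is natural to expect that far less is enough. The server has to produce only one model, and only approximately. With one malicious client there are just $n$ possible answers, and writing all of them down to constant relative accuracy takes $O(nd)$ bits, whatever the number of rounds.

**Our work:** We show that this expectation is false in the worst case. We construct a family of strongly convex instances, called *RoundLock*, on which the clean run collects one hidden bit in each round. A gradient query reveals that bit only if it is made very close to the clean model of that round. To find this point, the server needs the malicious clients' total update in that round, to high precision. It does not know who they are when it decides what to keep.

Our contributions are the following. Sections IV and V give the exact conditions.

- We prove that the factor $T$ in FedRecover's storage is necessary when $\kappa$ is large compared with $T$. With a constant fraction of malicious clients and $n\le(T/\gamma^2)^{0.9}$, so is the whole product $ndT$, at logarithmically many bits per number.
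- We prove a trade-off between storage and the number of contacted clients, for any number $m\le n/2$ of malicious clients.
- We give a recovery method that matches these bounds up to constants in the ranges of Corollaries 1 and 2. It needs no assumption on the error of an estimated Hessian.

## II. Background and Related Work

### A. Background on FL

Client $i\in[n]$ has a loss $f_i:\mathbb R^d\to\mathbb R$. We consider FedAvg with equal weights and one full gradient per round. The original run is

$$\bar w_{t+1}=\bar w_t-\frac{\eta}{n}\sum_{i=1}^n\bar g_t^i,\qquad t=0,\dots,T-1,$$

where a benign client sends $\bar g^i_t=\nabla f_i(\bar w_t)$. The *history* consists of all $\bar w_t$ and $\bar g_t^i$. Let $F$ be the average of the benign losses. The *clean run*, or train-from-scratch, is $w_{t+1}=w_t-\eta\nabla F(w_t)$ with $w_0=\bar w_0$.

### B. Recovery from Historical Information

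FedRecover [1], like DeltaGrad [3], corrects stored gradients with a quasi-Newton estimate. Its theorem bounds the distance to $w_T$ for FedAvg on smooth, strongly convex losses, assuming a bound on the estimation error. FedEraser [4], Crab [5] and MEDU [6] reduce the stored history, and coded sharding [7] distributes it. These works give algorithms, whereas our main results limit every encoding of the history.

### C. Memory Lower Bounds for Unlearning

Following Ghazi et al. [8], Cherapanamjeri et al. [9] bounded the memory needed to unlearn in realizability testing through the eluder dimension. Radić, Singhal and Sanyal [10] bounded memorization by the entropy of the retraining targets. In these models, the unlearner cannot query the retained data. LoRASweep [11] shows that one round's aggregate does not determine a client's contribution.

Our server may query the remaining clients, and our bounds grow with the number of rounds. They can exceed the description length of all the retraining targets together by a factor of order $T\log T$. We know of no earlier storage lower bound of this kind.

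### D. Techniques We Build On

Trading stored group sums against probes comes from Yao's box problem [12] and also underlies locally repairable codes [13]. Our counting adapts compression arguments [14] and cell sampling [15] to approximate sums of Gaussian vectors. Hiding information from a local oracle is classical [16], and using a fresh coordinate in each step appears in stability lower bounds [17]. Our recovery method uses control variates [18] and lattice quantization with side information [19].

## III. Problem Definition

### A. Threat Model

The attacker controls a nonempty set $M$ of at most $m\le n/2$ clients, which send arbitrary updates. After training, the server learns $M$ exactly, and these clients become unavailable. The *damage* of the attack is $\max_{t\le T}\|\bar w_t-w_t\|$.

**Assumption 1.** *Every benign loss is $\mu$-strongly convex and $L$-smooth, and $\eta=1/L$.*

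**Assumption 2.** *For every benign $i$, the map $\nabla(f_i-F)$ is $\zeta$-Lipschitz.*

Assumption 1 is the setting of the theorem in [1], at the largest learning rate allowed there. It implies Assumption 2 with $\zeta=L$. A smaller $\zeta$ only helps the server. We write $\kappa=L/\mu$ and $H=\min\{T,\kappa\}$, and $\log$ has base 2.

### B. Design Goals

**Accurate:** The server knows a bound $D>0$ on the damage, along with the other parameters. A method with output $\hat w$ is *$\gamma$-accurate* if

$$\mathbb E\|\hat w-w_T\|^2\le\gamma^2D^2$$

on every instance that satisfies the assumptions and has damage at most $D$. Returning the poisoned model achieves $\gamma=1$.

**Efficient:** A *query* asks a benign client $i$ for $\nabla f_i(w)$ at a point $w$ of the server's choice. A method makes at most $N$ queries and contacts at most $C$ distinct clients. With $m$ clients removed, train-from-scratch makes $(n-m)T$ queries. We call $1-N/((n-m)T)$ the *cost saving*; it corresponds to the ACP metric of [1]. An *exact round* queries every benign client at one common point.

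### C. Server Requirements

Before learning $M$, the server maps the entire history to a string of $B$ bits. It also keeps the global models $\bar w_0,\dots,\bar w_T$ free of charge. It then learns $M$, makes adaptive queries, and outputs $\hat w$. The two phases may share a random seed and use unlimited computation. We may assume that the budgets are respected on every input, since a method can be stopped when it reaches them.

## IV. RoundLock

### A. Overview

A model has three parts, $w=(s,x,y)$. The scalar $s$ is a *clock*, which tells a fixed loss what the current round is. In each round, every client pushes $x$ by an independent Gaussian vector, called a *key*. The vector $y$ is a *record*.

Near each clean iterate we place a small perturbation of the loss, called a *lock*. It writes a hidden sign into a new coordinate of $y$. The original run misses every lock, so the history is independent of the signs and of $M$. The signs occupy orthogonal coordinates. Hence $K$ locks of radius about $\gamma D/\sqrt K$ together move the final model by about $\gamma D$.

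### B. Constructing the Clients' Losses

Fix $\varepsilon\in(0,1)$ and put $\delta=\varepsilon/44$. Normalize $L=\eta=1$, and assume without loss of generality that $\zeta\le\mu$. Suppose $d\ge2H+2$. Let $K$ be an integer that is large in terms of $\varepsilon$ and satisfies

$$K\le\min\{T-1,\ \delta\kappa/4\}.$$

In particular $\mu\le1/8$. Take $y\in\mathbb R^K$ and $x\in\mathbb R^p$, where $p=d-K-1\ge\max\{K,d/2\}$. For $0\le k\le K$, *stage $k$* is round $T-K-1+k$.

**Keys and signs:** Draw independent keys $v_{i,k}\sim\mathcal N(0,I_p)$ and uniform signs $\sigma_k\in\{\pm1\}$, for $i\in[n]$ and $k\in[K]$. The keys with index $k$ form *column $k$*. For a set $M$ of size $m$, define

$$\bar x_k=\frac1n\sum_{l=1}^k2^{l-k}\sum_{i=1}^nv_{i,l},\qquad x_k(M)=\frac1{n-m}\sum_{l=1}^k2^{l-k}\sum_{i\notin M}v_{i,l}.\tag{1}$$

**Locks:** Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Set

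$$u=\frac{\sqrt{mp}}{n-m},\qquad a=\frac{\gamma u}{\sqrt{\delta K}},\qquad r=Aa,\qquad D^2=4u^2+Ka^2.\tag{2}$$

Let $o_k$ be a point of the grid $(r/\sqrt p)\mathbb Z^p$ nearest to $x_k(M)$, so that $\|o_k-x_k(M)\|\le r/2$. Lock $k$ is the function

$$\Gamma_k(x,y_k)=\sigma_k\,a\,y_k\,\psi\big(\|(x-o_k,y_k)\|/r\big).$$

Its Hessian has norm $O(a/r)$, uniformly in the dimension. We choose the absolute constant $A\ge8$ so that this norm is at most $1/8$. Since $K$ is large, $r\le u/4$. Any other value of $D$ is obtained by replacing each loss $f$ with $\lambda^2f(\cdot/\lambda)$ and rescaling the initial model.

To keep the losses convex near a lock, fix a smooth function $\varphi$ with the following properties:

- $\varphi(0)=\varphi'(0)=0$, and both $\varphi$ and $\varphi'$ are bounded.
- $\varphi''=\frac12$ on $[-r,r]$, and $-\frac\mu2\le\varphi''\le\frac12$ everywhere.

Such a function is obtained by letting $\varphi'$ return slowly to zero outside $[-r,r]$.

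**Losses:** For large parameters $\rho$ and $\ell$, let $\tau_k=\kappa\ell(1-2\mu)^{k-K}$ and

$$f_i(s,x,y)=\mu s^2+\tfrac14\|x\|^2+\mu\|y\|^2+\sum_{k=0}^K\psi\Big(\frac{s-\tau_k}{\ell}\Big)P_{i,k}(x,y),\tag{3}$$

$$P_{i,k}(x,y)=-\langle v_{i,k+1},x\rangle\,\psi(\|x\|/\rho)+\varphi(y_k)-\Gamma_k(x,y_k).$$

Here $v_{i,K+1}=0$, and the last two terms are omitted for $k=0$. The windows $(\tau_k-\ell,\tau_k+\ell)$ are disjoint, because consecutive centers differ by at least $2\mu\kappa\ell=2\ell$. Training starts from $x=0$, $y=0$ and $s=\tau_0(1-2\mu)^{-(T-K-1)}$. All clients, including those in $M$, send their true gradients.

**Lemma 1.** *The parameters $\rho,\ell$ can be fixed independently of the keys, the signs and $M$ so that the following holds. For each $M$ there is an event $\mathcal E_M$, depending only on the keys and of probability at least $1-\delta$, on which:*

1. *Assumptions 1 and 2 hold, and the damage is at most $D$.*
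2. *At stage $k$, the original model is $(\tau_k,\bar x_k,0)$ and client $i$ sends $(2\mu\tau_k,\ \bar x_k/2-v_{i,k+1},\ 0)$. The earlier history is deterministic.*
3. *Coordinate $y_k$ of $w_T$ equals $\sigma_ka(1-2\mu)^{K-k}$.*

### C. From Accurate Recovery to Predicting Keys

Fix a $\gamma$-accurate method. For any value of the keys, give it the history described in item 2. The stored string then depends only on the keys and the seed. The global models depend only on the *column totals* $\sum_iv_{i,k}$.

The *execution on $M$* is the recovery phase with removed set $M$, with queries answered according to (3). Consider a query $(s,x,y)$ to client $i$ with $|s-\tau_k|<\ell$. It *touches* the key $v_{i,k+1}$ if $k<K$. It *opens* lock $k$ if $k\ge1$ and $\|(x-o_k,y_k)\|<r$. Each query touches at most one key. Its answer is determined by that key and, if it opens lock $k$, by $o_k$ and $\sigma_k$.

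**Lemma 2.** *For every $M$, the execution on $M$ opens at least $(1-\gamma^2-\varepsilon/4)K$ locks in expectation.*

**Lemma 3.** *Given the seed, the signs, the stored string, the column totals and $M$, the execution on $M$ can be replayed using a hint of $5pK$ bits. The replay reads only the keys that the execution touches, and it finds $o_k$ for every opened lock $k$.*

A *predictor* receives the column totals and $E$ bits of advice, which may depend arbitrarily on the keys. It may use randomness independent of the keys, and the advice may depend on that too. It reads keys adaptively and then lists $J$ triples $(M_j,k_j,\hat x_j)$ with $|M_j|=m$.

The list is *$h$-separated* if each indicator $\mathbf 1_{M_j}\in\mathbb R^n$ has distance at least $h$ from the span of:

- the all-ones vector;
- the unit vectors $e_i$ for which $v_{i,k_j}$ was read;
- the vectors $\mathbf 1_{M_{j'}}$ with $j'<j$ and $k_{j'}=k_j$.

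**Lemma 4.** *The probability that the list is $h$-separated and $\|\hat x_j-x_{k_j}(M_j)\|\le r/2$ for all $j$ is at most*

$$2^E\Big(\frac{A^2m\gamma^2}{\delta Kh^2}\Big)^{pJ/2}.$$

Appendix A proves the four lemmas.

### D. Theoretical Analysis

For each $\varepsilon\in(0,1)$ there is a constant $c>0$, depending only on $\varepsilon$, for which the next four theorems hold. They concern any $\gamma$-accurate method under the standing conditions

$$0<\gamma^2\le1-\varepsilon,\qquad\zeta>0,\qquad H\ge1/c,\qquad d\ge2H+2,\qquad N\le2^d.\tag{4}$$

**Theorem 1.** *Suppose $T\le c\kappa$ and $m\gamma^2\le cT$. If the cost saving is at least $\gamma^2+\varepsilon$, then*

$$B\ge c\,m\,d\,T\log\frac{T}{m\gamma^2}.$$

*Proof.* We take $m+1$ clients and let a different one be benign in each execution. Opened locks then reveal keys of that client which were never queried. See Appendix B. ∎

**Theorem 2.** *Suppose $d\ge m\log n$ and $1\le C\le cn$. Then*

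$$B\ge c\,\min\Big\{n,\frac{mn}{C}\Big\}\,d\,H\log\frac H{\gamma^2}.$$

*If $m\ge H$, this holds even when the method may also use $cH$ exact rounds that do not count toward $C$.*

*Proof.* We find many malicious sets inside a pool of clients that their executions do not contact. We choose these sets to be far from linearly dependent. See Appendix C. ∎

**Theorem 3.** *Suppose $n\ge1/c$ and $1\le N\le cnH$. Then, even for $m=1$,*

$$B\ge c\,\min\Big\{n,\frac{nH}{N}\Big\}\,d\,H\log\frac H{\gamma^2}.$$

**Theorem 4.** *Suppose $\zeta=L$, $n\ge1/c$ and $d\ge H^2+1$. Then $C\ge c\min\{n,H^2\}$, even if the entire history is stored exactly.*

Appendix D proves Theorems 3 and 4.

## V. A Matching Recovery Method

### A. Complete Algorithm

Choose an integer $g\in[n]$, and set

$$W=\min\{T,\lceil\kappa\ln(3/\gamma)\rceil\},\qquad b=\Big\lceil\frac{72W\zeta^2}{L^2\gamma^2}\Big\rceil,\qquad q=\Big\lceil\frac{40mW}{\gamma}\Big\rceil.$$

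Let $\Lambda\subset\mathbb R^d$ be a lattice with covering radius $\nu=\gamma nLD/(6mW)$ and minimum distance at least $2\nu/3$. Such lattices exist in every dimension [20].

**Storing group sums:** Split the clients into $\lceil n/g\rceil$ groups of size at most $g$. In each of the last $W$ rounds, round each group's total update to $\Lambda$ and store its class modulo $q\Lambda$.

**Subtracting the malicious updates:** Call a group *affected* if it meets $M$. For each stored round $t$, query the benign members of the affected groups at $\bar w_t$, and let $S_t$ be the sum of their answers. Let $\bar g_t=L(\bar w_t-\bar w_{t+1})$ be the original average update. Add the stored classes of the affected groups, and let $\lambda_t$ be the point of the resulting class nearest to $S_t+|M|\bar g_t$. Estimate $\nabla F(\bar w_t)$ by

$$\hat g_t=\frac{n\bar g_t-\lambda_t+S_t}{n-|M|}.$$

**Following the clean run:** Start from $\hat w_{T-W}=\bar w_{T-W}$. In round $t$, sample $b$ benign clients independently and uniformly, and let $F_t$ be their average loss. Update

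$$\hat w_{t+1}=\hat w_t-\eta\big(\hat g_t+\nabla F_t(\hat w_t)-\nabla F_t(\bar w_t)\big).$$

The output is $\hat w_T$.

### B. Theoretical Analysis

**Theorem 5.** *For $0<\gamma<1$ and $\zeta>0$, this method is $\gamma$-accurate, with*

$$B=O\Big(\frac ng\,dW\log\frac{2mW}\gamma\Big),\qquad C\le m(g-1)+Wb,\qquad N\le W\big(m(g-1)+2b\big).$$

*Proof.* The damage bound locates $\lambda_t$ within its class, and the sampling errors add in squares. See Appendix E. ∎

Taking $g=1$ and comparing with Theorem 1 gives the following.

**Corollary 1.** *Assume (4), with $T$ sufficiently large, $T\le c\kappa$, $m=\Theta(n)$ and $m\le(T/\gamma^2)^{0.9}$. A cost saving of $\gamma^2+\varepsilon$ requires $\Omega(ndT\log(T/\gamma))$ bits. If $\zeta\le\gamma L/(9\sqrt T)$, then $O(ndT\log(T/\gamma))$ bits allow recovery with $2T$ queries in total.*

In this regime, a constant factor in storage separates a cost saving below $\gamma^2+\varepsilon$ from a saving of $1-2/(n-m)$.

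**Corollary 2.** *Fix $\gamma$ and assume (4), $m\le H^{O(1)}$ and $d\ge2H+2+m\log n$. There is a threshold $C_0=\Theta(H+H^2\zeta^2/L^2)$ such that, for $C_0\le C\le cn$, the least possible storage is*

$$\Theta\big(\min\{n,mn/C\}\,dH\log H\big).$$

*For $m=1$, $n\ge1/c$ and a query budget $C_0\le N\le cnH$, it is $\Theta(ndH^2\log H/N)$.*

*Proof.* Let $C_0=4Wb$, and note that $W=\Theta(H)$. Apply Theorem 5 with $g=1+\lfloor C/(2m)\rfloor$ or $g=1+\lfloor N/(2W)\rfloor$. Theorems 2 and 3 give the matching lower bounds. ∎

**Trade-off between storage and participation:** Under Assumption 1 alone, $C_0=\Theta(H^2)$. For $d\ge H^2+1$, Theorem 4 shows that this threshold cannot be lowered by more than a constant factor. Above it, the order of the optimal storage does not fall until the server can contact about as many benign clients as there are malicious ones. From then on it falls in inverse proportion to $C$.

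## VI. Discussion and Limitations

### A. Benign Clients Who Leave

The removed clients in RoundLock have valid losses and follow the protocol. Theorems 1–3 therefore also apply to federated unlearning of benign clients who can no longer be queried.

### B. Scope of the Lower Bounds

Our results are worst-case and asymptotic, and the constants are not optimized. They do not contradict the reported accuracy of compressed histories on particular datasets.

Accuracy is measured against the $T$-th clean iterate, as in [1], and relative to the largest gap between the two runs. A weaker goal, such as small loss, may need less storage. In RoundLock, the damage is small compared with the distance that the clock travels. For $T\le\kappa$, the ratio is polynomial in $n$, $d$, $\kappa$ and $L/\zeta$. We also assume that the server makes no extra queries during training.

### C. Computation Cost for the Server

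We do not know how to round to the lattice $\Lambda$ efficiently. A scaled copy of $\mathbb Z^d$ can be used instead, with $q$ multiplied by $\lceil\sqrt d\rceil$. This makes the method efficient and adds $O(\log d)$ bits to each stored number.

## VII. Conclusion and Future Work

For smooth, strongly convex losses, we determined the storage needed for recovery up to constants in the regimes of Corollaries 1 and 2. In the first regime, the order of FedRecover's storage cannot be improved beyond quantizing each number to logarithmically many bits. With few malicious clients, group sums give a large and optimal improvement.

We have not determined the trade-off between $B$ and $N$ for general $m$. In particular, we do not know whether a bound of order $mdT$ holds when $m\gg T/\gamma^2$ and each client is queried in its own small set of rounds. Robust aggregation rules are another open direction.

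## References

[1] X. Cao, J. Jia, Z. Zhang, and N. Z. Gong, "FedRecover: Recovering from poisoning attacks in federated learning using historical information," IEEE S&P, 2023. arXiv:2210.10936.

[2] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] Y. Wu, E. Dobriban, and S. Davidson, "DeltaGrad: Rapid retraining of machine learning models," ICML, 2020.

[4] G. Liu et al., "FedEraser: Enabling efficient client-level data removal from federated learning models," IWQoS, 2021.

[5] Y. Jiang, J. Shen, Z. Liu, C. W. Tan, and K.-Y. Lam, "Towards efficient and certified recovery from poisoning attacks in federated learning," arXiv:2401.08216.

[6] "Memory-efficient distributed unlearning," arXiv:2505.03388.

[7] "Scalable federated unlearning via isolated and coded sharding," arXiv:2401.15957.

[8] B. Ghazi et al., "Ticketed learning–unlearning schemes," COLT, 2023.

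[9] Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, and A. Shetty, "The space complexity of learning-unlearning algorithms," arXiv:2506.13048.

[10] L. Radić, V. Singhal, and A. Sanyal, "Why forget-only unlearning needs memorization," arXiv:2610.10519.

[11] "LoRASweep: Selective post-revocation backdoor recovery for federated LoRA under secure aggregation," arXiv:2612.33203.

[12] A. C. Yao, "Coherent functions and program checkers," STOC, 1990.

[13] P. Gopalan, C. Huang, H. Simitci, and S. Yekhanin, "On the locality of codeword symbols," IEEE Trans. Inf. Theory, 2012.

[14] R. Gennaro and L. Trevisan, "Lower bounds on the efficiency of generic cryptographic constructions," FOCS, 2000.

[15] R. Panigrahy, K. Talwar, and U. Wieder, "Lower bounds on near neighbor search via metric expansion," FOCS, 2010.

[16] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

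[17] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar, "Stability of stochastic gradient descent on nonsmooth convex losses," NeurIPS, 2020.

[18] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," NeurIPS, 2013.

[19] P. Davies et al., "New bounds for distributed mean estimation and variance reduction," ICLR, 2021.

[20] C. A. Rogers, "A note on coverings and packings," J. London Math. Soc., 1950.

[21] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

## Appendix A: Proofs of Lemmas 1–4

We use the standard bound $(2\pi e/p)^{p/2}R^p$ on the volume of a ball of radius $R$ in $\mathbb R^p$.

### Proof of Lemma 1

**The event:** Let $V=\sqrt{2nKp/\delta}$. Define $\mathcal E_M$ as the event that every key has norm at most $V$ and

$$u/2\le\|x_k(M)-\bar x_k\|\le2u\quad\text{for all }k\in[K].\tag{5}$$

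By Markov's inequality, the first condition fails with probability at most $\delta/2$. By (1), the coordinates of $x_k(M)-\bar x_k$ are independent centered Gaussians with variance

$$\frac{m}{n(n-m)}\sum_{l=1}^k4^{l-k}\in\Big[\frac{u^2}{2p},\frac{4u^2}{3p}\Big].$$

A $\chi^2_p$ variable lies in $[p/2,3p]$ with probability $1-e^{-\Omega(p)}$. Since $p\ge K$ and $K$ is large, (5) fails with probability at most $\delta/2$. From now on assume $\mathcal E_M$.

**Curvature:** The key term of $P_{i,k}$ has Hessian norm $O(V/\rho)$. Choose $\rho\ge4V$ to make this at most $\zeta/4$. Both $P_{i,k}$ and $\nabla P_{i,k}$ are then bounded, uniformly in the keys, the signs and $M$. Choose $\ell$ so that the part of $\nabla^2f_i$ containing derivatives of $\psi((s-\tau_k)/\ell)$ has norm at most $\zeta/4$.

Consider the rest of $\nabla^2f_i$. At most one window $k$ is active, with a weight in $[0,1]$. The lock's Hessian lies between $-\frac18I$ and $\frac18I$ on $(x,y_k)$. It vanishes unless $|y_k|<r$, and there $\varphi''=\frac12$. So the rest lies between two diagonal matrices whose entries are:

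- within $\frac12\pm(\frac\zeta4+\frac18)$ on $x$;
- within $[\frac{3\mu}2,\ 2\mu+\frac58]$ on $y_k$;
- equal to $2\mu$ on the other coordinates.

All these entries are in $[3\mu/2,7/8]$. Hence $\mu I\preceq\nabla^2f_i\preceq I$. Two clients differ only in their keys, so $\|\nabla^2(f_i-f_j)\|\le4\cdot\zeta/4$. This gives Assumption 2.

**The two runs:** Before stage 0 no window is active. So $x$ and $y$ stay zero, and $s$ is multiplied by $1-2\mu$ in each round. Because $\psi'(0)=0$, both runs have $s=\tau_k$ at every stage $k$. The points in (1) have norm at most $2V\le\rho/2$, so the key term has gradient $-v_{i,k+1}$ at each of them.

We proceed by induction on $k$. For $k\ge1$, (5) gives $\|\bar x_k-o_k\|\ge u/2-r/2>r$. So the original run misses lock $k$. Its $y$ stays zero and its $x$ becomes $\bar x_k/2+\frac1n\sum_iv_{i,k+1}$. This proves item 2.

The clean run reaches stage $k\ge1$ with $x=x_k(M)$ and $y_k=0$. At this point the lock's cutoff equals 1 and has zero gradient. So the lock sets $y_k$ to $\sigma_ka$ and does not affect $x$, which again follows (1). Each later stage multiplies $y_k$ by $1-2\mu$. This proves item 3.

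The runs differ by at most $2u$ in $x$ and at most $a\sqrt K$ in $y$. Thus the damage is at most $D$. ∎

### Proof of Lemma 2

If lock $k$ is not opened, flipping $\sigma_k$ does not change the execution. On $\mathcal E_M$, the flip negates coordinate $y_k$ of $w_T$, whose square is at least $(1-4\mu K)a^2\ge(1-\delta)a^2$. Let $X$ be the number of unopened locks. Averaging over the flips and using (2),

$$(1-\delta)a^2\,\mathbb E[X\mathbf 1_{\mathcal E_M}]\le\gamma^2D^2=(\gamma^2+4\delta)Ka^2.$$

Therefore $\mathbb EX\le\big(\frac{\gamma^2+4\delta}{1-\delta}+\delta\big)K\le(\gamma^2+11\delta)K$, and $11\delta=\varepsilon/4$. ∎

### Proof of Lemma 3

For each lock, the hint either says that it is never opened, or specifies the first query that opens it together with $o_k$. There are at most $N\le4^p$ choices for the query.

The grid point $o_k$ is within distance $r$ of that query's $x$. The grid cells around all such points lie in a ball of radius $3r/2$. So there are at most $(\frac32\sqrt{2\pi e})^p\le7^p$ choices for $o_k$.

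This gives at most $1+28^p\le2^{5p}$ possibilities per lock. A lock contributes nothing before its first opening, and it is completely known from then on. ∎

### Proof of Lemma 4

Fix the advice and the auxiliary randomness. Condition on the column totals and on everything read. The list is now fixed. The keys have their Gaussian law conditioned on these linear observations, because each choice of what to read depends only on earlier observations.

Suppose the list is $h$-separated. Sort it by $k_j$, preserving the order of ties. By (1),

$$(n-m)x_{k_j}(M_j)=\sum_{i,l}\alpha_j(i,l)\,v_{i,l},$$

where $\alpha_j\in\mathbb R^{n\times K}$ equals $\mathbf 1-\mathbf 1_{M_j}$ in column $k_j$ and vanishes in later columns. Consider the span of $\alpha_1,\dots,\alpha_{j-1}$ and the coefficient arrays of the observations. Projecting onto column $k_j$ shows that $\alpha_j$ has distance $h_j\ge h$ from this span.

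Conditional also on the earlier sums, the $j$-th sum is therefore Gaussian with covariance $h_j^2I_p$. Its density is at most $(2\pi h^2)^{-p/2}$. It falls in a given ball of radius $R=(n-m)r/2$ with probability at most

$$\Big(\frac{eR^2}{h^2p}\Big)^{p/2}\le\Big(\frac{A^2m\gamma^2}{\delta Kh^2}\Big)^{p/2}.$$

Multiply over $j$, and take a union bound over the $2^E$ advice strings. ∎

## Appendix B: Proof of Theorem 1

Take $K=T-1$. Choose distinct clients $i_0,\dots,i_m$ uniformly at random. For $j\in[m]$, let $M_j=\{i_0,\dots,i_m\}\setminus\{i_j\}$. Call $(j,k)$ *useful* if the execution on $M_j$ opens lock $k$ and does not touch $v_{i_j,k}$.

Given $M_j$ and its execution, $i_j$ is a uniformly random benign client. So it receives at most $N/(n-m)\le(1-\gamma^2-\varepsilon)K+1$ queries in expectation. By Lemma 2, each $j$ has at least $3\varepsilon K/4-1\ge\varepsilon K/2$ useful pairs in expectation. There are at most $mK$ pairs in all. Hence, with probability at least $\varepsilon/4$, at least $J=\lceil\varepsilon mK/4\rceil$ are useful.

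The predictor takes the stored string and $m$ hints as advice. It replays the $m$ executions and lists $(M_j,k,o_k)$ for $J$ useful pairs.

Let $(j,k)$ be useful. No execution queries $i_0$, and only the execution on $M_j$ can query $i_j$. So neither $v_{i_0,k}$ nor $v_{i_j,k}$ is read. The vector $e_{i_0}-e_{i_j}$ is therefore orthogonal to the unit vectors read in column $k$. It is also orthogonal to $\mathbf 1$ and to every $\mathbf 1_{M_{j'}}$ with $j'\ne j$. Its inner product with $\mathbf 1_{M_j}$ is 1. Thus the list is $(1/\sqrt2)$-separated.

Lemma 4 now gives

$$\frac\varepsilon4\le2^{B+5pKm}\Big(\frac{2A^2m\gamma^2}{\delta K}\Big)^{pJ/2}.$$

For small $c$, the expression in parentheses is below 1, and so

$$B\ge\frac\varepsilon8\,pmK\log\frac{\delta K}{2A^2m\gamma^2}-5pKm-\log\frac4\varepsilon.$$

Since $T/(m\gamma^2)\ge1/c$, the first term dominates when $c$ is small enough. The theorem follows from $p\ge d/2$. ∎

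## Appendix C: Proof of Theorem 2

Let $\theta=\varepsilon/4$ and $\omega=\theta^2/100$. By Lemma 2 and (4), every execution opens at least $3\theta K$ locks in expectation.

Let $Z$ be a union of $m$ disjoint blocks of $\beta$ clients each. A *transversal* is a set containing exactly one client from each block.

**Lemma 5.** *Suppose $\beta\ge1/\omega$, and let $U\subset\mathbb R^Z$ be a subspace of dimension at most $\omega\beta m$. A uniformly random transversal $M$ satisfies*

$$\Pr\big[\operatorname{dist}(\mathbf 1_M,U)<\sqrt m/4\big]\le4\sqrt\omega\,e^{-m/72}.$$

*Proof.* Let $\mathcal A$ be this event, and let $\Pi$ be the orthogonal projection onto $U$. The covariance of $\mathbf 1_M$ is at most $I/\beta$, and its mean has squared norm $m/\beta$. So

$$\mathbb E\|\Pi\mathbf 1_M\|^2\le(\dim U+m)/\beta\le2\omega m.$$

The event $\mathcal G=\{\|\Pi\mathbf 1_M\|^2\le m/4\}$ therefore has probability at least $1-8\omega\ge\frac12$. On $\mathcal G$, the distance to $U$ is at least $\sqrt{3m}/2$. In particular, $\Pr[\mathcal A]\le8\omega$.

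Transversals that differ in $t$ blocks have indicators at distance $\sqrt{2t}$. So a member of $\mathcal A$ and a member of $\mathcal G$ differ in at least $\frac12(\frac{\sqrt3}2-\frac14)^2m\ge m/6$ blocks.

McDiarmid's inequality [21] bounds each tail of a Hamming 1-Lipschitz function of $m$ independent variables by $e^{-2t^2/m}$ at distance $t$ from its mean. If $\mathcal A$ is nonempty, apply both tail bounds to the Hamming distance from $\mathcal A$. This gives $\Pr[\mathcal A]\Pr[\mathcal G]\le e^{-(m/6)^2/m}$, so $\Pr[\mathcal A]\le2e^{-m/36}$. The geometric mean of the two bounds on $\Pr[\mathcal A]$ is the claim. ∎

**Parameters:** Replace $m$ by $\min\{m,\lfloor\omega n/4\rfloor\}$. This is allowed because the method must handle smaller malicious sets. Since $n\ge1/c$, it changes $m$ by at most a constant factor. Put

$$\beta=\Big\lfloor\min\Big\{\frac n{576C},\frac n{2m}\Big\}\Big\rfloor\ge\frac1\omega,\qquad z=\beta m\le\frac n2.$$

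Take $K=\lfloor c'H\rfloor$, where $c'\le\delta/4$ depends only on $\varepsilon$. Choose $c'$ so that $K\le m/144$ whenever the original $m$ was at least $H$. Then choose $c$ small enough that $cH\le\theta K/2$.

**Many executions avoid the pool:** Choose the blocks uniformly at random. Call a transversal $M$ *good* if its execution opens at least $\theta K$ locks and contacts no client of $Z$ outside the exact rounds.

The first requirement holds with probability at least $\theta$. For a uniformly random transversal, given $M$ and its execution, $Z\setminus M$ is a uniformly random set of $z-m$ benign clients. It avoids the contacted clients with probability at least

$$(1-2C/n)^z\ge e^{-4Cz/n}\ge e^{-m/144}.$$

So the expected fraction of good transversals is at least $\theta e^{-m/144}$. With probability at least $\frac\theta2e^{-m/144}$, this fraction is at least $\frac\theta2e^{-m/144}$. Assume that this happens.

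An exact round touches at most one column. So the exact rounds of an execution touch a set $\mathcal C$ of at most $\theta K/2$ columns. If exact rounds are allowed, $\mathcal C$ has at most $2^K\le e^{m/144}$ possible values. Otherwise it is empty. Hence some family $\mathcal F$ of good transversals shares one $\mathcal C$ and has density at least $\frac\theta2e^{-m/72}$.

**Choosing separated sets:** Let $J_0=\lfloor\omega z\rfloor\ge\omega z/2$. Since $4\sqrt\omega<\theta/2$, Lemma 5 lets us choose $M_1,\dots,M_{J_0}\in\mathcal F$ one at a time so that

$$\operatorname{dist}\big(\mathbf 1_{M_j},\ \operatorname{span}\{\mathbf 1_Z,\mathbf 1_{M_1},\dots,\mathbf 1_{M_{j-1}}\}\big)\ge\sqrt m/4.\tag{6}$$

**The predictor:** Its advice is the stored string, these sets, and their hints. A set takes at most $d\le2p$ bits, so $E\le B+7pKJ_0$. For each $j$ in order, it replays the execution on $M_j$ and lists $(M_j,k,o_k)$ for $\lceil\theta K/2\rceil$ opened locks with $k\notin\mathcal C$.

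Outside the columns in $\mathcal C$, no key of a client in $Z$ is read. Projecting onto the coordinates in $Z$ and using (6) shows that the list is $(\sqrt m/4)$-separated. Since $K$ is large, Lemma 4 gives

$$\frac\theta2e^{-m/144}\le2^{B+7pKJ_0}\Big(\frac{16A^2\gamma^2}{\delta K}\Big)^{\theta pKJ_0/4}.$$

Using $m\le2p$, we obtain $B=\Omega(pKJ_0\log(K/\gamma^2))$. Finally, $p\ge d/2$, $K=\Theta(H)$ and $J_0=\Omega(\min\{n,mn/C\})$, with constants depending only on $\varepsilon$. ∎

## Appendix D: Proofs of Theorems 3 and 4

### Proof of Theorem 3

Use RoundLock with $m=1$ and $K=\lfloor\delta H/4\rfloor$, and let $\theta=\varepsilon/4$. Choose a uniformly random set $Z$ of

$$z=\lfloor\min\{n,\ \theta(n-1)K/N\}\rfloor$$

clients. For small $c$ we have $z\ge1/\theta$. Consider the executions on $\{j\}$ for $j\in Z$. In expectation, each opens at least $3\theta K$ locks and makes at most $Nz/(n-1)\le\theta K$ queries to $Z$.

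Call $(j,k)$ useful if the execution on $\{j\}$ opens lock $k$ and none of the $z$ executions touches $v_{j,k}$. The expected number of useful pairs is at least $2\theta Kz$. In each column $k$ that has a useful pair, set one such pair $(j_k,k)$ aside. In expectation, at least $\theta Kz$ remain. So at least $J=\lceil\theta Kz/2\rceil$ remain with probability at least $\theta/2$.

The predictor replays all $z$ executions and lists $J$ remaining pairs with their lock centers. The vectors $e_j-e_{j_k}$ show, as in Appendix B, that the list is $(1/\sqrt2)$-separated. Lemma 4 gives

$$\frac\theta2\le2^{B+5pKz}\Big(\frac{2A^2\gamma^2}{\delta K}\Big)^{\theta pKz/4}.$$

Hence $B=\Omega(zpK\log(K/\gamma^2))$, as claimed. ∎

### Proof of Theorem 4

Let $L=1$ and use one malicious client. Split the benign clients as evenly as possible into $J=\lfloor\min\{n-1,c'H^2\}\rfloor$ classes, where $c'$ is a small constant. Class $k$ has a share $\pi_k\in[\frac1{2J},\frac2J]$ of them. Its loss on $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ is

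$$\tfrac14x^2+\mu\|y\|^2+\tfrac14y_k^2-\sigma_k\,a\,y_k\,\psi(\|(x,y_k)\|/r),$$

where $r=Aa$ and the $\sigma_k$ are independent uniform signs. The last term has Hessian norm at most $1/8$, so Assumption 1 holds.

Start at $(r,0)$, and let the malicious client cancel the benign total in every round. The model never moves, and the history is independent of the signs.

The clean run moves to $(r/2,0)$ in its first round. After that, $x$ halves in each round and

$$y_k\leftarrow(1-2\mu-\pi_k/2)\,y_k+\pi_k\sigma_ka.$$

Indeed, this recursion keeps $|y_k|\le2a\le r/4$, so the cutoffs stay equal to 1. Each $|y_k|$ increases to a final value $\Theta(a\min\{1,H/J\})$.

Let $Y$ be the final norm of $y$, so that $Y^2=\Theta(a^2\min\{J,H^2/J\})$. For small enough $c'$ and then $c$, we have $r^2\le\varepsilon Y^2/2$. The damage is thus at most $D=Y\sqrt{1+\varepsilon/2}$, which can be given any value by scaling $a$.

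Contacting $C$ clients reveals at most $C$ signs. By the flipping argument of Lemma 2, the mean squared error is at least $(1-O(C/J))Y^2$. Accuracy requires it to be at most $\gamma^2D^2\le(1-\varepsilon/2)Y^2$. Hence $C=\Omega(\varepsilon J)$. ∎

## Appendix E: Proof of Theorem 5

Normalize $L=\eta=1$. A stored class takes $\lceil d\log q\rceil$ bits, and the three cost bounds follow from the algorithm. The map $\Phi(w)=w-\nabla F(w)$ is $(1-\mu)$-Lipschitz.

**Decoding:** The damage bound gives

$$\|\bar g_t-\nabla F(\bar w_t)\|=\|\Phi(\bar w_t)-\bar w_{t+1}\|\le\|\Phi(\bar w_t)-\Phi(w_t)\|+\|w_{t+1}-\bar w_{t+1}\|\le2D.$$

Moreover,

$$\sum_{j\in M}\bar g_t^j-|M|\bar g_t=(n-|M|)\big(\bar g_t-\nabla F(\bar w_t)\big).$$

Let $\lambda^*\in\Lambda$ be the sum of the rounded totals of the affected groups. It is within $m\nu$ of $S_t+\sum_{j\in M}\bar g_t^j$. So its distance from $S_t+|M|\bar g_t$ is at most $2nD+m\nu<q\nu/3$. This is less than half the minimum distance of $q\Lambda$. Hence $\lambda_t=\lambda^*$, and

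$$\|\hat g_t-\nabla F(\bar w_t)\|\le\frac{2m\nu}n=\frac{\gamma D}{3W}.\tag{7}$$

**Starting late:** Let $w'_t$ be exact gradient descent on $F$ from $w'_{T-W}=\bar w_{T-W}$. Then $\|w'_t-\bar w_t\|\le2D$. Also $\|w'_T-w_T\|\le\gamma D/3$, because this distance is zero if $W=T$ and is at most $e^{-\mu W}D$ otherwise.

**Sampling:** Put $\Delta_t=\hat w_t-w'_t$ and

$$G_t=\nabla F_t(\hat w_t)-\nabla F_t(w'_t),\qquad\xi_t=\nabla(F_t-F)(w'_t)-\nabla(F_t-F)(\bar w_t).$$

Then

$$\Delta_{t+1}=\Delta_t-G_t-\xi_t-\big(\hat g_t-\nabla F(\bar w_t)\big).$$

Given the past, $\xi_t$ has mean zero and second moment at most $4\zeta^2D^2/b$. Since $F_t$ is convex and 1-smooth, $\langle\Delta_t,G_t\rangle\ge\|G_t\|^2$. Using $\|G_t+\xi_t\|^2\le2\|G_t\|^2+2\|\xi_t\|^2$, we get

$$\mathbb E\|\Delta_t-G_t-\xi_t\|^2\le\mathbb E\|\Delta_t\|^2+2\,\mathbb E\|\xi_t\|^2\le\mathbb E\|\Delta_t\|^2+\frac{\gamma^2D^2}{9W}.$$

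By (7), Minkowski's inequality and induction on $j$,

$$\big(\mathbb E\|\Delta_{T-W+j}\|^2\big)^{1/2}\le\frac{\gamma D}3\Big(\sqrt{\frac jW}+\frac jW\Big).$$

At $j=W$ the right side is $2\gamma D/3$. Adding the error $\gamma D/3$ from starting late proves the theorem. ∎
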